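# Exponentially long trade curves in Pareto economic systems with three commodities

Claude

*Autonomous unpublished manuscript*

For each $p\ge2$, a pure exchange economy is constructed with $p$ persons, three commodities and strictly monotone, quasi-linear polynomial utility functions of degree at most 136. Along every trade curve from the equal division to an optimum, one person makes at least $2^{p-2}$ alternating sales and purchases of more than a unit each. This persists under small changes of the initial state and $C^1$-small changes of the utility functions. For quasi-linear polynomial economies in which everyone starts with enough money, and in which the degree and the number of commodities are fixed, a trade curve of length exponential in $p$ is shown always to suffice. Polynomial length suffices if the number of distinct utility functions is fixed as well.

## 1. Introduction

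This paper asks how much trading is needed to bring a pure exchange economy to an optimum, when preferences need not be convex and nobody may lose along the way. The question comes from section 8 of Simon and Titus (1975). They describe a smooth economy with two persons and three commodities whose trade curves spiral toward the optima without arriving. Their construction depends on an infinitely flat function, and they conjecture that an optimum can always be reached if the utility functions are generic or real-analytic. Accessibility was studied further by Schecter (1977).

We show that a quantitative form of their example survives both hypotheses, with the same number of commodities. One must limit the complexity of individual preferences, since otherwise a long spiral can be drawn into a single utility function. We therefore use polynomials of fixed degree and let only the number $p$ of persons grow. With three commodities and degree 136, one person can be forced to make $2^{p-2}$ alternating sales and purchases, for an open set of utility functions and initial states (Theorem 1). Yet the net result of all this trading is essentially one sale between two persons.

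The example is quasi-linear, and everyone in it starts with ample money. Within that class the exponential order is the worst possible, and it cannot occur with a bounded number of distinct utility functions (Theorem 2).

The closest earlier results concern one function of many variables. D'Acunto and Kurdyka (2021) bound the length of polynomial gradient trajectories by an exponential in the dimension. Jarre (2013) shows that piecewise linear descent paths for a quartic of Nesterov need exponentially many segments. In discrete local search, Kaznatcheev and Volgering (2026) make all ascents exponentially long on constraint graphs of pathwidth three. These examples rely on separate links between neighboring variables, and a direct translation into an economy spends a commodity on each link. Our persons interact only through three market-clearing equations. We know of no earlier superpolynomial lower bound with both the degree and the number of commodities fixed.

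Two ideas in the construction are borrowed. Running a smaller system twice is the device of Klee and Minty (1972). Passing one token among finite-state parts is familiar from Demaine et al. (2018).

Section 2 gives the model. In section 3 we confine each person but one to a closed plane curve and describe a long arc of states. In section 4 we show that trade cannot leave this arc or stop before its end. In section 5 we replace the curves by polynomials whose degree does not depend on $p$. Section 6 contains the lower bound and section 7 the upper bounds. For the semialgebraic geometry used in section 7, see Bochnak et al. (1998) and van den Dries (1998).

## 2. Quasi-linear Pareto systems

We use the model of Simon and Titus, with $p\ge2$ persons, $c\ge2$ commodities and a supply of ten units of each commodity per person. The *state space* is
$$\Omega=\Big\{x=(x^1,\dots,x^p)\ \Big|\ x^k\in[0,10p]^c,\ \sum_k x^k=(10p,\dots,10p)\Big\}.$$
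The *equal division* $\bar x$ has every $x^k_j=10$. Person $k$ has a $C^1$ utility function $u_k$, which depends only on $x^k$ and has no critical point.

A *trade curve* is a continuous, piecewise $C^1$ map $[0,1]\to\Omega$ along which no $u_k$ decreases and $\sum u_k$ strictly increases. A state is a *trade optimum* (TO) if no trade curve starts there. It is a *local Pareto optimum* (LPO) if no nearby state is as good for everyone and better for someone. Every LPO is a TO.

A system is *quasi-linear of degree $d$* if
$$u_k=v_k(x^k_1,\dots,x^k_{c-1})+x^k_c,$$
where each $v_k$ is a polynomial of degree at most $d$. Commodity $c$ is then called *money*. A state is *liquid* if, for every $k$,
$$x^k_c>\max v_k-\min v_k,$$
the extrema being taken over $[0,10p]^{c-1}$. Nobody runs out of money on a trade curve from a liquid state.

Given such a system and a liquid state, take the infimum of the Euclidean lengths of the trade curves from that state to a TO, or zero if the state is a TO. Let $L(p,c,d)$ be the supremum of this number over all such systems and states.

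## 3. Ports, moves and a long arc

Put $n=p-1$. Identify the plane of the first two commodities with $\mathbf C$, and write $\cdot$ for its real inner product. The variable $y_k\in\mathbf C$ will record the net purchases of person $k\le n$. Person $p$, the *dealer*, takes the other side of these purchases.

The dealer's position will be a point $z$ of the unit disc. Each other person waits at a corner of a closed curve, and can leave it only when $z$ reaches a designated point of the unit circle. Every point of the circle is the unique maximum on the disc of some linear function. Two commodities can therefore signal to any number of persons separately.

For $k=1,\dots,n$ let
$$\tau_k=3^{k-n-2},\qquad \alpha_k=\exp(-i\tau_k),\qquad \beta_k=\exp(i\tau_k).$$
The four points $\pm\alpha_k,\pm\beta_k$ are the *ports of level $k$*. All $4n$ ports are distinct. Set
$$z=\alpha_n+y_1+\dots+y_n .$$

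For ports $\omega'\ne\pm\omega$, the *move* $(\omega\to\omega')$ is the circular arc in the disc from $\omega$ to $\omega'$ which is orthogonal to the unit circle. It lies in the triangle with vertices $0,\omega,\omega'$ and has the following property.

$(*)$ The arc leaves $\omega$ in the direction $-\omega$, reaches $\omega'$ in the direction $\omega'$, and otherwise lies in the open unit disc. Its forward unit tangent $T$ satisfies $T\cdot(\omega'-\omega)>0$.

Person 1 has the two moves $(\alpha_1\to-\beta_1)$ and $(-\alpha_1\to\beta_1)$. For $k\ge2$, write $\alpha,\beta,\tau$ for level $k$ and $\alpha',\beta',\tau'$ for level $k-1$. Person $k$ has six moves, in this order:
$$
\begin{array}{lll}
m_1=(\alpha\to\alpha'),& m_2=(-\beta'\to-\alpha'),& m_3=(\beta'\to-\beta),\\
m_4=(-\alpha\to\alpha'),& m_5=(-\beta'\to-\alpha'),& m_6=(\beta'\to\beta).
\end{array}
$$

Place translates of the moves of person $k$ end to end, starting at $0$. The displacements sum to zero, so this gives a closed oriented curve $\Gamma_k$. The translates are its *edges*, and their end points are its *corners*.

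For $y_k$ on an edge, let $w_k$ be the corresponding point of the untranslated move. At an end of the edge $w_k$ is a port, which we call the *label* of that end. The two labels at any corner are different.

**Lemma 1.** *Each $\Gamma_k$ is a simple closed curve. At every corner it turns left through an angle in $(0,\pi)$.*

*Proof.* Let $k\ge2$ and translate $\Gamma_k$ by $\alpha$. The first and third edges are then $m_1$ and $m_3$ themselves. They are geodesics of the hyperbolic disc with unlinked end points, so they are disjoint. They lie in $\operatorname{Re}y\le\cos\tau'$, with equality only at $\alpha'$ and $\beta'$.

The second edge is $m_2+2\cos\tau'$. It lies in the region $\operatorname{Re}y\ge\cos\tau'$, $|\operatorname{Im}y|\le\sin\tau'$. Thus the first three edges form a simple arc from $\alpha$ to $-\beta$. Apart from its ends, this arc lies strictly above the line $\operatorname{Im}y=-\sin\tau$. The other three edges form its mirror image in that line, so $\Gamma_k$ is simple. The same reflection argument applies to the two edges of $\Gamma_1$.

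When an edge ending with label $\omega'$ is followed by one starting with label $\omega$, the tangent turns from $\omega'$ to $-\omega$. By the list of moves, the angle is $2\tau_{k-1}$ or $\pi-2\tau_k$. ∎

The full circle containing an edge may cross other edges. The next lemma removes these crossings.

**Lemma 2.** *The edges can be modified, keeping their end points, property $(*)$ and the conclusions of Lemma 1, so that the following holds. For each edge $e$ of $\Gamma_k$ there is a quartic polynomial $Q_e$ with*
$$Q_e=0\ \text{ and }\ \nabla Q_e\ne0\ \text{ on } e,\qquad Q_e>0\ \text{ on }\Gamma_k\setminus e .$$

*Proof.* Let $P_e$ be a quadratic defining the circle of $e$, positive to the left of $e$. Let $l_e$ be an affine function which vanishes at the ends of $e$ and is negative on the rest of $e$. Adjacent edges are transverse. Hence, for small $\kappa>0$, the extended arc $\{P_e=0,\ l_e\le\kappa\}$ meets $\Gamma_k$ only in $e$. Fix such a $\kappa$ and put
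$$Q_e=P_e^2+2\varepsilon P_e+\varepsilon^2(l_e/\kappa)^3 .$$
Replace $e$ by the nearby arc
$$P_e=\varepsilon\Big(\sqrt{1-(l_e/\kappa)^3}-1\Big),\qquad l_e\le0 .$$

The new arc has the same ends and end tangents, and converges to the old one in $C^1$ as $\varepsilon\to0^+$. So $(*)$ and Lemma 1 persist. On the new arc $Q_e=0$ and $P_e\ge0$, and therefore
$$\nabla Q_e=2(P_e+\varepsilon)\nabla P_e+O(\varepsilon^2)\ne0 .$$

In a bounded region, $Q_e\le0$ forces $l_e\le\kappa$ and $P_e=O(\varepsilon)$. As $\varepsilon\to0$, points of another edge with $Q_e\le0$ must therefore approach a corner $v$ shared with $e$. Because the curve turns left, $P_e(y)\ge a|y-v|$ on that edge near $v$, with $a>0$ independent of $\varepsilon$. There
$$Q_e\ge2\varepsilon a|y-v|-O(\varepsilon^2|y-v|^3),$$
which is positive for $y\ne v$. ∎

From now on we use the modified edges and moves. Near a corner between $e$ and $f$, the pair $(Q_e,Q_f)$ is a coordinate system in which $\Gamma_k$ consists of the two non-negative half-axes.

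We next define sequences of moves $A_k$ and $B_k$. Let $A_1$ and $B_1$ be the first and second moves of person 1. For $k\ge2$, using the moves of person $k$, let
$$A_k=m_1,\ A_{k-1},\ m_2,\ B_{k-1},\ m_3,\qquad B_k=m_4,\ A_{k-1},\ m_5,\ B_{k-1},\ m_6 .$$
By induction, $A_k$ leads from $\alpha_k$ to $-\beta_k$, $B_k$ leads from $-\alpha_k$ to $\beta_k$, and each move begins at the port where the previous one ended. Within $A_n$, each person's moves occur in their cyclic order.

Carrying out $A_n$ therefore traces a path $V$ in
$$X=\Gamma_1\times\dots\times\Gamma_n\subset\mathbf C^n$$
from $0$ to $y^*=(0,\dots,0,-2\cos\tau_n)$. Person 1 makes $2^{n-1}$ moves on $V$. We need two properties of this path.

(V1) While person $k$ moves, all the others are at corners and $z=w_k$.

(V2) When $z$ is a port, everyone is at a corner. Among the $2n$ edge-ends at these corners, the label $z$ occurs only at the end of the move just completed, if any, and at the start of the next move, if any. These two moves belong to different persons.

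Property (V1) follows by induction along $A_n$. For (V2), ports of level $j<n$ label only edges of persons $j$ and $j+1$. They are reached exactly when one of these persons takes over from the other. Ports of level $n$ label only edges of person $n$, and are reached only at the ends of $V$. Since the two labels at a corner differ, (V2) follows.

## 4. First-order theory: Stationary points near the arc

We now define a total cost which has a level valley along $V$, and tilt it slightly.

Let $H(z)=-(\operatorname{Re}z)(\operatorname{Im}z)$, and let $J$ be its constant Hessian. Then
$$H(\pm\alpha_k)=-H(\pm\beta_k)=\tfrac12\sin2\tau_k .$$
The average of $H(\omega)-H(\omega')$ over the moves $(\omega\to\omega')$ of person $k$ is therefore
$$\lambda_1=\sin2\tau_1,\qquad \lambda_k=\tfrac13(\sin2\tau_k-2\sin2\tau_{k-1})\quad(k\ge2).$$
These numbers are positive, since $\tau_k=3\tau_{k-1}\le1/9$.

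For an edge $e$ with move $(\omega\to\omega')$, put
$$\mu_e(w)=\frac{(w-\omega)\cdot(\omega'-\omega)}{|\omega'-\omega|^2}.$$
For $\delta\ge0$ define, on this edge of $\Gamma_k$,
$$\varphi_k(y_k)=\tfrac12(1-|w_k|^2)+\delta\big[b_e-H(w_k)-\lambda_k\mu_e(w_k)\big].$$
The first term vanishes at corners. The increments of the bracket over all the edges sum to zero, by the definition of $\lambda_k$. We may thus choose the constants $b_e$ so that $\varphi_k$ is continuous on $\Gamma_k$. The total cost on $X$ is
$$F_\delta(y)=\tfrac12(|z|^2-1)+\delta H(z)+\sum_k\varphi_k(y_k).$$

If person $k$ alone advances along $e$ with unit tangent $T$, the derivative of $F_\delta$ is
$$T\cdot(I+\delta J)(z-w_k)-\delta\lambda_k\,T\cdot\nabla\mu_e. \tag{1}$$
Here $T\cdot\nabla\mu_e>0$ by $(*)$. By (V1), $F_0=0$ on $V$, while $F_\delta$ strictly decreases along $V$ when $\delta>0$. In particular, $V$ is a simple arc.

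**Definition.** A point $y\in X$ is *stationary* if, for each $k$, the two one-sided values of (1) at $y_k$ are neither both positive nor both negative. When $y_k$ is not a corner, this says that (1) vanishes.

**Lemma 3.** *Every $\bar y\in V$ has a neighborhood $O$ in $X$ such that:*

(a) *$F_0>0$ on $O\setminus V$;*

(b) *if $\bar y\ne y^*$, then $F_\delta$ has no stationary point in $O$ for all sufficiently small $\delta>0$.*

*Proof.* Let $\bar z$ be the value of $z$ at $\bar y$. If $|\bar z|<1$, exactly one person, the *mover*, is not at a corner. If $|\bar z|=1$, there is no mover.

Consider the edge-ends at the corners occupied in $\bar y$. Call one *open* if its label is $\bar z$, and *closed* otherwise. There is no open end if there is a mover. Otherwise the open ends are those described in (V2).

Let $y$ be near $\bar y$. For each person $j$ other than the mover, put $\xi_j=y_j-\bar y_j$. If $\xi_j\ne0$, we say that $j$ has *entered* one of the two adjacent ends, whose label we call $\omega_j$. Then $w_j=\omega_j+\xi_j$, and $\xi_j/|\xi_j|\to-\omega_j$ as $y\to\bar y$.

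(a) Let $w$ be the mover's $w_k$, or $\bar z$ if there is no mover. Then $z=w+\sum\xi_j$. Expanding the squares gives
$$F_0=\sum_j(w-\omega_j)\cdot\xi_j+\sum_{i<j}\xi_i\cdot\xi_j ,$$
where the sums run over the non-zero $\xi_j$.

For a closed end,
$$(w-\omega_j)\cdot\xi_j=\big(1-\bar z\cdot\omega_j+o(1)\big)|\xi_j|,\qquad 1-\bar z\cdot\omega_j>0 .$$
This term dominates all the products containing $\xi_j$. An open end contributes nothing to the first sum. If two open ends are entered, their product is positive, because both displacements point nearly along $-\bar z$.

Hence $F_0>0$ unless no closed end and at most one open end is entered. In that case $y\in V$.

(b) On a closed end with label $\omega$, the derivative of $F_\delta$ away from the corner tends to $1-\bar z\cdot\omega>0$ as $(y,\delta)\to(\bar y,0)$. So at a stationary point $y$ near $\bar y$, with $\delta$ small, no closed end is entered. If there is a mover $k$, then $z=w_k$ and (1) is negative, a contradiction.

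Otherwise let $k$ be the person who moves next, and let $j$ be the one who has just moved, if any. Suppose that $\xi_j\ne0$. Then $z-w_j=\xi_k$. The forward tangent of $j$ is close to $\bar z$, while $\xi_k$ is zero or points nearly along $-\bar z$. So (1) is negative for $j$, a contradiction.

Thus only $k$ can be displaced, and $z=w_k$ on the open end of $k$. The value of (1) on that end is negative, which excludes $\xi_k\ne0$. If $\xi_k=0$, the other one-sided value is a derivative toward the corner along a closed end, and is negative too. So $y$ is not stationary. ∎

**Lemma 4.** *There is $r\in(0,1/(20n))$ with the following property. Suppose a continuous path in $\mathbf C^n$ stays within $r$ of $V$, starts within $r$ of $0$ and ends within $r$ of $y^*$. Then at some $2^{n-1}+1$ successive times, $y_1$ is within $1/10$ of $0$ and of $-2\cos\tau_1$ alternately.*

*Proof.* Let $\gamma:[0,1]\to V$ be a homeomorphism with $\gamma(0)=0$. Choose $a>0$ so that $|s-t|\le a$ implies $|\gamma(s)-\gamma(t)|<1/20$. Choose $r<1/(20n)$ so that $|\gamma(s)-\gamma(t)|\le3r$ implies $|s-t|\le a$.

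Sample the path at finitely many successive points at most $r$ apart, including its ends. Assign to each sample a parameter $s$ with $\gamma(s)$ within $r$ of it, beginning with $0$ and ending with $1$. Successive parameters differ by at most $a$. So, for any $t$, the first sample whose parameter is at least $t$ lies within $1/10$ of $\gamma(t)$. Apply this to $t=0$ and to the ends of the moves of person 1. ∎

Let $E$ be the open ball of radius $r$ about $y^*$. Let $U$ be the closed $\rho$-neighborhood of $V$ in $\mathbf C^n$, where $\rho<r/2$.

By Lemma 3 and compactness, we can fix $\rho$ so that $F_0>0$ on $X\cap\partial U$, and so that $(X\cap U)\setminus E$ is covered by finitely many of the neighborhoods in (b). We then fix a small $\delta>0$ and write $F=F_\delta$. With $y^0=0$ we obtain:

(T1) $y^0\in X$, $|y^0|<\rho$, and $F>F(y^0)$ on $X\cap\partial U$.

(T2) $F|X$ has no stationary point in $U\setminus E$.

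## 5. Polynomial costs of bounded degree

The accuracy needed to preserve (T1) and (T2) grows with $n$, so the Weierstrass theorem would give no bound on the degree. We use algebraic identities instead.

**Lemma 5.** *There are polynomials $D_k$ and $N_k$, of degrees at most 44 and 46, such that $D_k>0$ and $\varphi_k=N_k/D_k$ on $\Gamma_k$.*

*Proof.* On each edge $e$, the function $\varphi_k$ agrees with a quadratic $\varphi_e$. At a corner $v$ between $e$ and $f$, write
$$Q_e=a_e\cdot(y-v),\qquad Q_f=a_f\cdot(y-v),$$
with polynomial vectors $a_e,a_f$ of degree at most 3. Then $\Delta_v=\det(a_e,a_f)$ has degree at most 6 and is non-zero at $v$.

Since $\varphi_e-\varphi_f$ vanishes at $v$, Cramer's rule gives
$$\Delta_v(\varphi_e-\varphi_f)=M_eQ_e-M_fQ_f$$
with $M_e,M_f$ of degree at most 4. The polynomial
$$S_v=\Delta_v\varphi_e-M_eQ_e=\Delta_v\varphi_f-M_fQ_f$$
has degree at most 8 and equals $\Delta_v\varphi_k$ on $e\cup f$.

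Let $\Pi_e$ be the product of the quartics of the edges other than $e$. Let $\Pi_v$ be the product for the edges not containing $v$. Their degrees are at most 20 and 16. Put
$$D_k=\sum_e\Pi_e^2+\sum_v\Pi_v^2\Delta_v^2,\qquad N_k=\sum_e\Pi_e^2\varphi_e+\sum_v\Pi_v^2\Delta_vS_v .$$
On $\Gamma_k$ the identity $N_k=D_k\varphi_k$ holds term by term. By Lemma 2, $\Pi_e\ne0$ inside $e$ and $\Pi_v\Delta_v\ne0$ at $v$. So $D_k>0$ on $\Gamma_k$. ∎

We use these quotients to extend $\varphi_k$ and $F$ smoothly to neighborhoods of $\Gamma_k$ and $X$.

**Proposition 1.** *There are polynomials $g_1,\dots,g_n$ on the plane, of degree at most 136, a compact set $Z\subset U$, a point $y^0\in Z$ with $|y^0|<r$, and a number $b$, such that*
$$G(y)=\tfrac12(|z|^2-1)+\delta H(z)+\sum_kg_k(y_k)$$
*satisfies $G(y^0)<b$, equals $b$ on $\partial Z$, and has no critical point in $Z\setminus E$.*

*Proof.* We make three approximations, fixing each parameter before choosing the next. On a product of smooth curves, 'stationary' will mean 'critical'.

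*Step 1: Rounding the corners.* By Lemma 2, $\Gamma_k$ has a compact neighborhood $K_k$ in which it is exactly the set where all $Q_e\ge0$ and $\prod_e Q_e=0$. We may assume that $D_k>0$ on $K_k$. For a new parameter $\varepsilon>0$, put
$$R_k=\prod_eQ_e-\varepsilon,\qquad C_k=\{y\in K_k\mid R_k=0\text{ and all }Q_e\ge0\}.$$
As $\varepsilon\to0$, the compact sets $C_k$ accumulate only on $\Gamma_k$, and they contain points tending to $0$.

On $C_k$, the vector $\nabla R_k$ is a positive multiple of
$$\Big(\sum_e\nabla Q_e/Q_e\Big)\Big/\Big(\sum_e1/Q_e\Big).$$
Any limit of these vectors at a point of $\Gamma_k$ is a convex combination of the $\nabla Q_e$ for the edges through that point. Such a combination is non-zero. So, for small $\varepsilon$, $C_k$ is a smooth compact curve on which $\nabla R_k\neq0$, and $R_k$ has no other zeros near it.

At a corner, such a combination has a non-positive product with the incoming forward tangent and a non-negative product with the outgoing one. Inside an edge it is normal to the edge. At a critical point of $F|\prod C_k$, the partial gradient $\nabla_kF$ is a multiple of $\nabla R_k$ for each $k$. It follows that any limit of such critical points, as $\varepsilon\to0$, is stationary on $X$.

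By compactness, (T1) and (T2) hold for $\prod C_k$ when $\varepsilon$ is small, with a new point $y^0$.

*Step 2: Removing the denominators.* Choose a compact neighborhood $K_k'\subset K_k$ of $C_k$ on which $\nabla R_k\ne0$ and on which $R_k$ vanishes only along $C_k$. For $\eta>0$ put
$$h_k=R_k/\eta-\varphi_k,\qquad C_k'=\{y\in K_k'\mid h_k=0\}.$$
The equation of $C_k'$ is $R_k=\eta\varphi_k$. By the implicit function theorem, $C'_k$ converges to $C_k$ in $C^1$ as $\eta\to0$.

For small $\eta$, then, $C_k'$ lies in the interior of $K_k'$ and $\nabla h_k\ne0$ on $K_k'$. Moreover (T1) and (T2) hold for $X'=\prod C_k'$, again with a new $y^0$. On $C'_k$ the rational function $\varphi_k$ equals the polynomial $R_k/\eta$.

*Step 3: Releasing the constraints.* For $M>0$ put
$$g_k=R_k/\eta+M\,(D_kR_k/\eta-N_k)^2 .$$
Its degree is at most $2(44+24)=136$. On $K'=\prod K'_k$ we have
$$G=F+\sum_kh_k+M\sum_kD_k^2h_k^2 .$$
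Choose $b>F(y^0)=G(y^0)$ so that $F>b$ on $X'\cap\partial U$, and let
$$Z=\{y\in U\cap K'\mid G(y)\le b\}.$$

On $Z$, each $Mh_k^2$ is bounded independently of $M$. So as $M\to\infty$, the sets $Z$ accumulate only at points of $X'$ where $F\le b$. For large $M$, therefore, $Z$ lies in the interior of $U\cap K'$, and $G=b$ on $\partial Z$.

Suppose that $G$ had a critical point in $Z\setminus E$ for arbitrarily large $M$. At these points
$$\nabla_kF+(1+2MD_k^2h_k)\nabla h_k+2Mh_k^2D_k\nabla D_k=0 .$$
The first and last terms are bounded, so $Mh_k$ is bounded. The last term then tends to zero. A limit point lies in $(X'\cap U)\setminus E$ and has $\nabla_kF$ parallel to $\nabla h_k$ for every $k$. This contradicts (T2). ∎

## 6. Length of trade curves: The lower bound

**Theorem 1.** *Let $p\ge2$ and $c\ge3$. There is a quasi-linear system of degree 136, with all marginal utilities positive and with $\bar x$ liquid, in which every trade curve from $\bar x$ to a TO has the following properties.*

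(1) *At some times $t_0<t_1<\dots<t_m$, with $m=2^{p-2}$, the holding $x^1_1$ is alternately greater than $9.5$ and less than $8.5$.*

(2) *At the end of the curve, every holding of commodities 1 and 2 is within $1/5$ of the holding obtained from $\bar x$ by passing two units of commodity 1 from person $p-1$ to person $p$.*

*Moreover, (1) and (2) hold for all initial states sufficiently near $\bar x$ and all utility functions sufficiently $C^1$-close to the given ones, whether quasi-linear or not.*

*Proof.* Take the data of Proposition 1, and for $k\le n$ put
$$y_k=y^0_k+(x^k_1-10)+i(x^k_2-10).$$
On $\Omega$ we have
$$z=\alpha_n+\sum_k y_k^0-(x^p_1-10)-i(x^p_2-10).$$
So $g_p=\frac12(|z|^2-1)+\delta H(z)$ is a quadratic in the dealer's own holding. For $k=1,\dots,p$ let
$$u_k=x^k_c+\sigma\sum_{j<c}x^k_j-\sigma^2g_k .$$
Choose $\sigma>0$ so small that all marginal utilities are positive on $[0,10p]^c$ and $\max v_k-\min v_k<1$ for all $k$. Then $\bar x$ is liquid, and
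$$\sum_ku_k=\text{constant}-\sigma^2G(y)\quad\text{on }\Omega .$$

Consider utility functions $\tilde u_k$ close to the $u_k$, and a trade curve for them which starts close to $\bar x$. Along it, each $u_k$ can fall below $u_k(\bar x)$ only by an amount which tends to zero with the size of the two perturbations. We may therefore assume that $G<b$ and all $x^k_c\ge1$ throughout. The curve $y(t)$ starts in the interior of $Z$ and cannot meet $\partial Z$, so it stays in $Z$.

Now consider the compact set of states with $y\in Z\setminus E$ and all $x^k_c\ge1$. On $V$ we have $|y_k|\le6$ and $|\sum y_k|\le2$. So in these states everyone holds positive amounts of commodities 1, 2 and $c$.

Since $\nabla G\ne0$ at such a state, there are $k\le n$ and $j\in\{1,2\}$ for which persons $k$ and $p$ have different marginal rates of substitution between commodity $j$ and money. By compactness, the same is true for all $\tilde u_k$ sufficiently $C^1$-close to $u_k$. These two persons both gain by exchanging a little of commodity $j$ for money at an intermediate rate. Hence none of these states is a TO.

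A trade curve to a TO must thus end with $y\in E$. Lemma 4 now gives (1), because $|y^0|<r<1/20$ and $1.98<2\cos\tau_1<2$. At the end of the curve $|y-y^0-y^*|<2r<1/(10n)$. Together with $1.98<2\cos\tau_n<2$, this gives (2). ∎

*Remark 1.* The proof uses only that the curve is continuous and that nobody loses along it. The states excluded as optima admit a straight trade curve. So the theorem holds whatever smoothness is required of trade curves, and it applies to curves ending at local or global Pareto optima. Since it holds on an open set of utility functions, no genericity hypothesis removes the examples.

*Remark 2.* The coefficients and the sizes of the neighborhoods depend on $p$, and the gains from trade are small. We have not tried to minimize the degree.

## 7. Length of trade curves: Upper bounds

We now show that optima are accessible in the quasi-linear system just constructed, and that its order of growth cannot be exceeded.

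We use the following theorem of D'Acunto and Kurdyka (2021). For $N,d\ge2$, a gradient trajectory of a polynomial of degree $d$ in a ball of radius $R$ in $\mathbf R^N$ has length at most
$$R\,\nu(N)\big((3d-4)^{N-1}+2(3d-3)^{N-2}\big), \tag{2}$$
where $\nu(N)=O(\sqrt N)$ comes from the Cauchy–Crofton formula. We also borrow their comparison of a trajectory with a curve of points of least slope.

The next lemma is a form of the degree principle for symmetric polynomials; compare Timofte (2003) and Görlach et al. (2016).

**Lemma 6.** *Any finite list of points in a closed cube in $\mathbf R^l$ can be replaced by a list of the same length in that cube, having at most $(2d+2)^l$ distinct entries, without changing the sum over the list of any monomial of degree at most $2d$.*

*Proof.* Let $a_\mu$ be the given sum for the monomial $\mu$. Over all lists $(s^k)$ in the cube, minimize
$$M\sum_\mu\Big(\sum_k\mu(s^k)-a_\mu\Big)^2+\sum_{k,j}(s^k_j)^{2d+1}.$$
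At a minimum, all the $s^k$ are critical points, on their respective faces, of one polynomial of the form $\sum_js_j^{2d+1}+(\text{terms of lower degree})$.

On a face of dimension $i$, the critical point equations have leading terms proportional to $s_j^{2d}$, and so have at most $(2d)^i$ solutions. The sum of these numbers over all faces is $(2d+2)^l$. Now let $M\to\infty$ and take a convergent subsequence. ∎

**Theorem 2.** *Consider a quasi-linear system of degree $d\ge2$ and a liquid state which is not an LPO.*

(a) *There is a trade curve from this state to an LPO of length at most $C^p$, where $C$ depends only on $c$ and $d$.*

(b) *If at most $q$ of the polynomials $v_k$ are distinct, there is one of length at most $p^B$, where $B$ depends only on $c$, $d$ and $q$.*

*Proof.* Let $Y$ be the polytope of allocations $s=(s^k)$ of the first $c-1$ commodities, and let $W(s)=\sum v_k(s^k)$. A piecewise $C^1$ path $s(t)$ in $Y$ on which $W$ strictly increases lifts to a trade curve by
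$$x^k_c(t)=x^k_c(0)+v_k(s^k(0))-v_k(s^k(t))+\frac{W(s(t))-W(s(0))}{p}.$$
Liquidity keeps these amounts positive. A local maximum of $W$ lifts to an LPO.

Each $v_k$ varies by less than $10p$ on a cube of side $10p$. By rescaling and the equivalence of norms on polynomials, its gradient is bounded there in terms of $c$ and $d$. So lifting multiplies length by a bounded factor, and we may work in $Y$.

Call a point *critical* if it is critical for $W$ restricted to the open face containing it. There are at most $2^{cp}$ faces. By the Milnor–Thom bound, the critical set in the affine hull of a face has at most $(2d)^{cp}$ components, and $W$ is constant on each. So there are at most $(4d)^{cp}$ critical values.

We build the path by two rules.

- From a non-critical point, follow the gradient of $W$ in its face. This piece has finite length and ends on a smaller face or at a critical point. Slowing to zero speed at its end makes it $C^1$ on a closed interval.
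- From a critical point which is not a local maximum on $Y$, follow an analytic arc on which $W$ strictly increases. The curve selection lemma provides one, and we take it so short that all such arcs have total length at most 1.

The second rule is used at most once for each critical value. The first is used at most $cp$ times in succession. So the path has finitely many pieces and ends at a local maximum. Applying (2) to each gradient piece, with $N\le cp$ and $R=10cp$, proves (a). Pieces in one-dimensional faces are segments and need no estimate.

For (b) we estimate the same path differently. For a closed face $\Phi$, let $\nabla_\Phi W$ be the gradient along its affine hull, and put
$$m(t)=\min\{|\nabla_\Phi W(s)|\mid s\in\Phi,\ W(s)=t\}.$$
Call two faces equivalent if they differ by a permutation of persons with the same $v_k$. Since $W$ increases along the whole path, the gradient pieces in all faces equivalent to $\Phi$ have total length at most $\int dt/m(t)$.

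Group the persons by their polynomial and by the set of commodities which they hold in the interior of $\Phi$. There are at most $q'=2^{c-1}q$ groups. Hence there are at most $(p+1)^{q'}$ classes of faces.

If $I_j$ is the set of holders of commodity $j$, then
$$|\nabla_\Phi W|^2=\sum_j\Big[\sum_{k\in I_j}(\partial_jv_k)^2-\frac1{|I_j|}\Big(\sum_{k\in I_j}\partial_jv_k\Big)^2\Big].$$
This function, $W$ and the market-clearing equations depend only on sums over the groups of monomials of degree at most $2d$. By Lemma 6, $m(t)$ is attained at a point where each group splits into at most $B_0=(2d+2)^{c-1}$ blocks of persons with equal holdings. Up to permutation there are at most $(p+1)^{q'B_0}$ such splittings.

Fix a splitting $\Lambda$, and let $m_\Lambda(t)$ be the minimum restricted to it. This minimization has boundedly many variables and constraints, all of bounded degree. Choose a minimizer $\chi(t)$ semialgebraically in $t$ and in the coefficients of the problem.

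By uniform cell decomposition, the domain of $\chi$ splits into boundedly many points and intervals on which each coordinate is $C^1$ and monotone. All these bounds depend only on $c,d,q$. Differentiating $W(\chi(t))=t$ gives $1\le m_\Lambda(t)|\chi'(t)|$. There are at most $cp$ coordinates, each lying in $[0,10p]$, so
$$\int\frac{dt}{m_\Lambda(t)}\le\int|\chi'(t)|\,dt=O(p^2).$$
Summing over the splittings and the classes of faces proves (b). ∎

**Corollary 1.** *For fixed $c\ge3$ and $d\ge136$, there is a constant $C$ such that*
$$2^{p-2}\le L(p,c,d)\le C^p\qquad\text{for all }p\ge2 .$$

By Theorem 2(b), replicating a fixed list of quasi-linear polynomial utility functions cannot produce this growth from liquid states. On the other hand, $\sigma$ in Theorem 1 can be taken as small as we please. Arbitrarily slight differences among the utility functions are therefore enough.

The case of two commodities is left open. There the disc would become an interval, which has only two extreme points, and our way of signalling to one person at a time is lost. This suggests the following.

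**Conjecture 1.** *For each fixed $d$, $L(p,2,d)$ is bounded by a polynomial in $p$.*
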